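\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
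\newcommand{\cY}{\mathcal Y}
\newcommand{\bL}{\mathbf L}

\title{Products of Random Matrices with i.i.d.\ Entries without a Fourth Moment:\\
The Largest Entry and the Fuss--Catalan Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an infinite array \((w_{ij})\) of i.i.d.\ real or complex random
variables with mean zero and variance one. Let
\(X_n=n^{-1/2}(w_{ij})_{i,j\le n}\), and let \(\theta_n\) be the largest modulus
of an entry of \(X_n\). Xiang, Chen and Zhang showed that
\(\|X_n^k\|^2\to(k+1)^{k+1}/k^k\) almost surely when \(k\) is fixed and the
fourth moment is finite. Assuming only a finite third moment, we prove that
\[
  \|X_n^k\|^2=(1+o(1))\,\frac{(\kappa+1)^{k+1}}{\kappa^k},
  \qquad \kappa=\max\{k,\theta_n^2\},
\]
almost surely and uniformly in \(k\le n^{1/320}\). No weaker moment condition
implies this formula. It extends to products drawn from a fixed finite pool of
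independent copies, with \(\theta_n\) the largest entry among the factors. For
fixed \(k\), it holds in probability for every regularly varying tail of index
greater than two.

For fixed \(k\), this gives the limit law of the norm for tail indices in
\((2,4)\) and for tails asymptotic to \(ct^{-4}\). We also show, assuming only a
finite variance, that the fourth moment is necessary for the almost sure
convergence of \(\|X_n^k\|\). The proof of the formula compresses the resolvent
of a truncated product to the indices of the large entries, and shows that terms
containing two or more large entries are negligible.
\end{abstract}

\section{Introduction}

The operator norm of a matrix power measures how much a linear system can
amplify its input in a given number of steps. For a large random matrix there
are two sources of amplification. One is the collective action of all the
entries, which free probability describes. The other is the presence of a few
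exceptionally large entries. For a single matrix, the fourth moment of the entry
law decides which source prevails
\cite{yin-bai-krishnaiah,bai-silverstein-yin,abp}.

For powers and products, Xiang, Chen and Zhang \cite{xcz} determined the
limiting norm under a finite fourth moment. In that case the large entries can
be deleted at a cost that vanishes in operator norm. With heavier tails they
cannot be deleted, their size may be a positive power of the dimension, and in a
matrix power each of them occurs in every factor. This paper determines how the
two sources combine.

Throughout, \(w\) is a real or complex random variable with
\[
  \E w=0,\qquad \E|w|^2=1.
\]
Other variances follow by scaling. We take an infinite array \((w_{ij})\) of
independent copies of \(w\) and put
\[
  X_n=n^{-1/2}(w_{ij})_{i,j\le n},\qquad
  \theta_n=n^{-1/2}\max_{i,j\le n}|w_{ij}|.
\]
For products, fix \(N\ge1\), let \((X_{\ell,n})_{n\ge1}\), \(1\le\ell\le N\), be
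independent copies of \((X_n)_{n\ge1}\), and fix a sequence of labels
\(I_1,I_2,\ldots\in\{1,\ldots,N\}\). Set
\[
  P_{k,n}=X_{I_1,n}\cdots X_{I_k,n},\qquad
  \theta_{k,n}=\max_{s\le k}\max_{i,j\le n}|(X_{I_s,n})_{ij}|.
\]

\subsection{The Fuss--Catalan edge and its deformation}

The generating function
\[
  F(t)=\sum_{m\ge0}\frac1{km+1}\binom{(k+1)m}{m}t^m
\]
of the Fuss--Catalan numbers is the unique power series with \(F=1+tF^{k+1}\).
Its radius of convergence is \(\gamma_k^{-2}\), where
\[
  \gamma_k=\sqrt{\frac{(k+1)^{k+1}}{k^k}}
\]
is the freeness coefficient of \cite{xcz}. Our results are stated in terms of
\begin{equation}\label{eq:Phi}
  \phi_k(x)=\frac{(1+x^2)^{(k+1)/2}}{x^k},\qquad
  \Phi_k(\theta)=\phi_k\bigl(\max\{\theta,\sqrt k\}\bigr).
\end{equation}
We have \(\phi_k(\sqrt k)=\gamma_k\), and for \(x\ge\sqrt k\),
\begin{equation}\label{eq:phi-facts}
  x\le\phi_k(x)\le2x,\qquad
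  \frac{d\log\phi_k(x)}{d\log x}=\frac{x^2-k}{x^2+1}\in[0,1].
\end{equation}
The map \(y\mapsto(y-1)/y^{k+1}\) increases from \(0\) to \(\gamma_k^{-2}\) on
\([1,1+1/k]\), and \(F\) is its inverse. Hence
\begin{equation}\label{eq:F-param}
  F\bigl(\phi_k(x)^{-2}\bigr)=1+x^{-2}\qquad(x>\sqrt k).
\end{equation}

We use the standard model of a free circular family,
\(c_\ell=\mathsf l_{2\ell-1}+\mathsf l_{2\ell}^*\), where
\(\mathsf l_1,\ldots,\mathsf l_{2N}\) are the creation operators on the full Fock
space over \(\C^{2N}\). The vacuum state \(\tau\) is a faithful trace on the
\(C^*\)-algebra generated by the \(c_\ell\). Its value on a word is the number of
non-crossing pairings in which each \(c_\ell\) is paired with a \(c_\ell^*\); see
\cite{nica-speicher}. The identity \(\|c_1^k\|=\gamma_k\) goes back to
\cite{oravecz,larsen}.

\subsection{The Main Results}

\begin{theorem}[Powers]\label{thm:powers}
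If \(\E|w|^3<\infty\), then
\[
  \max_{1\le k\le n^{1/320}}
  \left|\frac{\|X_n^k\|}{\Phi_k(\theta_n)}-1\right|\to0\qquad\text{a.s.}
\]
\end{theorem}

Thus an entry of \(X_n\) affects the norm of the \(k\)-th power to leading order
only when its modulus exceeds \(\sqrt k\). A finite fourth moment gives
\(\theta_n\to0\) almost surely, so Theorem~\ref{thm:powers} contains the main
theorem of \cite{xcz}. It is the case \(N=1\) of the next result.

\begin{theorem}[Products from a finite pool]\label{thm:products}
If \(\E|w|^3<\infty\), then for every fixed \(N\) and every label sequence,
\[
  \max_{1\le k\le n^{1/320}}
  \left|\frac{\|P_{k,n}\|}{\Phi_k(\theta_{k,n})}-1\right|\to0\qquad\text{a.s.}
\]
The labels may also be random, provided they are independent of the matrices.
\end{theorem}

We say that \(w\) has \emph{tail index} \(\alpha\) if \(t^\alpha\Prob(|w|>t)\) is
slowly varying at infinity. For such laws the formula persists below the third
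moment.

\begin{theorem}[Regularly varying tails]\label{thm:regular}
If \(w\) has tail index \(\alpha>2\), then for every fixed \(k\ge1\),
\[
  \|P_{k,n}\|/\Phi_k(\theta_{k,n})\to1\qquad\text{in probability}.
\]
\end{theorem}

The following theorem assumes nothing beyond mean zero and variance one. It
identifies the exact range of validity of the limit \(\gamma_k\) for powers, and
it shows that the third moment in Theorem~\ref{thm:powers} cannot be lowered.

\begin{theorem}[Sharpness of the moment conditions]\label{thm:sharp}
Fix \(k\ge1\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\E|w|^4=\infty\), then \(\limsup_n\|X_n^k\|=\infty\) a.s. Hence
  \(\|X_n^k\|\to\gamma_k\) a.s.\ if and only if \(\E|w|^4<\infty\).
\item \(\|X_n^k\|\to\gamma_k\) in probability if and only if
  \(t^4\Prob(|w|>t)\to0\) as \(t\to\infty\).
\item For every \(\psi\colon[0,\infty)\to[0,\infty)\) with \(\psi(t)=o(t^3)\) at
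  infinity, there is a real symmetric \(w\) of variance one with
  \(\E\psi(|w|)<\infty\) for which \(\|X_n^k\|/\Phi_k(\theta_n)\) does not tend
  to \(1\) in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}[Limit laws]\label{cor:laws}
Fix \(k\) and deterministic labels, and let \(d\) be the number of distinct
labels among \(I_1,\ldots,I_k\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(t^4\Prob(|w|>t)\to c\in(0,\infty)\), then \(\|P_{k,n}\|\) converges in
  law to \(\Phi_k(\zeta)\), where \(\Prob(\zeta\le x)=\exp(-dc\,x^{-4})\) for
  \(x>0\). The limit has an atom of mass \(\exp(-dc/k^2)\) at \(\gamma_k\).
\item If \(w\) has tail index \(\alpha\in(2,4)\) and
  \(n^2\Prob(|w|>b_n\sqrt n)\to1\), then
  \(\Prob(\|P_{k,n}\|\le b_nx)\to\exp(-d\,x^{-\alpha})\) for \(x>0\).
\end{enumerate}
\end{corollary}

In both regimes the power (\(d=1\)) and the product of \(k\ge2\) independent
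copies (\(d=k\)) have different limits. The labels enter only through \(d\).

Since the threshold \(\sqrt k\) grows with \(k\), long products need fewer than
four moments to stay at the Fuss--Catalan edge \(\gamma_k\sim\sqrt{ek}\).

\begin{corollary}[Long products]\label{cor:long}
Let \(\E|w|^3<\infty\), \(0<\beta\le1/320\) and \(k_n=\lfloor n^\beta\rfloor\).
Then \(\|P_{k_n,n}\|/\sqrt{ek_n}\to1\) a.s.\ if and only if
\(\E|w|^{4/(1+\beta)}<\infty\).
\end{corollary}

\subsection{Motivation and Related Work}

Under a finite fourth moment, Bai and Yin \cite{bai-yin} proved
\(\limsup_n\|X_n^k\|\le k+1\). The exact limit \(\gamma_k\) was obtained in
\cite{xcz} by counting trace words. Strong convergence gives the norms of general
polynomials in Gaussian matrices \cite{haagerup-thorbjornsen}, in Wigner matrices
with finite fourth moment \cite{anderson}, and in many inhomogeneous models
\cite{bbvh,bvh}. In all these results the entries of the normalized matrices are
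uniformly small and the limit is deterministic. For growing powers of Ginibre
matrices, Seleznova and D\"ornemann \cite{seleznova-dornemann} study the average
squared singular value, whose behavior changes at \(k\asymp\sqrt n\).

The closest results for heavy tails concern one matrix. Soshnikov
\cite{soshnikov} and Auffinger, Ben Arous and P\'ech\'e \cite{abp} showed that the
largest entries govern the edge when the tail index is below four. For tails
asymptotic to \(ct^{-4}\), Diaconu \cite{diaconu} found a deformed Fr\'echet limit
for Wigner matrices, and Han \cite{han} treated sample covariance matrices among
other models. For \(k=1\) and real entries, Corollary~\ref{cor:laws} is therefore
due to \cite{abp,han}, and parts (i) and (ii) of Theorem~\ref{thm:sharp} are
classical \cite{yin-bai-krishnaiah,bai-silverstein-yin,silverstein}. We do not
know of earlier versions for \(k\ge2\). The transition at \(\theta=\sqrt k\) is of
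the type discovered in \cite{bbp}. Gaussian products with one shifted factor were
studied by Forrester and Liu \cite{forrester-liu}, with emphasis on the hard edge.

Several of our tools come from this literature. As in \cite{han}, where the
resampling is credited to Aggarwal \cite{aggarwal}, we resample the large entries
and apply the universality theorem of Brailovskaya and van Handel \cite{bvh} to
the bounded part. We use linearization as in
\cite{haagerup-thorbjornsen,anderson}, and the usual resolvent criterion for
low-rank perturbations as in \cite{bgn}. The proof of Theorem~\ref{thm:sharp}
borrows an orthogonality argument from Bordenave, Chafa\"i and Garc\'ia-Zelada
\cite{bcg}. The additional difficulty for \(k\ge2\) is that the product is not
linear in the large entries. A term with \(r\) of them has the a priori bound
\(\theta_n^r\), whereas the answer is of order \(\max\{\theta_n,\sqrt k\}\).
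Lemmas~\ref{lem:insertion} and~\ref{lem:martingale} control these terms.

\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:framework} states a resolvent estimate for truncated arrays,
Theorem~\ref{thm:compression}, together with a truncation lemma, and deduces the
upper bound in Theorem~\ref{thm:products}. The resolvent estimate is proved in
Section~\ref{sec:compression} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:regular} treats regularly varying tails.
Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp} and the corollaries, and
Section~\ref{sec:conclusion} lists what remains open. The two estimates on terms
with several large entries are proved in the appendices.

Constants \(C\) may depend on \(N\), on the law of \(w\), and on parameters
declared fixed. They depend on \(k\) only where \(k\) is fixed. We write
\([n]=\{1,\ldots,n\}\), \(E_{ij}\) for matrix units, and \(\|\cdot\|_{\HS}\) for the
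Hilbert--Schmidt norm.

\section{The Proof Framework of Theorem~\ref{thm:products}}
\label{sec:framework}

By conditioning, we may assume that the labels are deterministic.

\subsection{Reduction to a Compressed Resolvent Estimate}

Given \(n\times n\) matrices \(Y_1,\ldots,Y_N\), let \(\cY\) be the block matrix,
with blocks indexed by \(0,\ldots,k\), whose \((s-1,s)\) block is \(Y_{I_s}\) and
whose other blocks vanish. Equivalently,
\[
  \cY=\sum_{\ell}A_\ell\otimes Y_\ell,\qquad
  A_\ell=\sum_{s\le k:\,I_s=\ell}E_{s-1,s}.
\]
The block matrices \(\cS,\cS^\circ,\cQ,\cB\) below are built in the same way from
families \((S_\ell)\), \((S^\circ_\ell)\), \((Q,\ldots,Q)\), \((B_\ell)\). Put
\[
  Y_{(a,b]}=Y_{I_{a+1}}\cdots Y_{I_b},\qquad M=Y_{(0,k]},\qquad \cN=(1-\cY)^{-1}.
\]
The \((a,b)\) block of \(\cN\) is \(Y_{(a,b]}\) for \(a\le b\), with
\(Y_{(a,a]}=1\), and is zero for \(a>b\). Let \(\cL\) be the first block row of
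\(\cN\) and \(\cR^*\) its last block column:
\[
  \cL=\bigl(Y_{(0,0]},\ldots,Y_{(0,k]}\bigr),\qquad
  \cR=\bigl(Y_{(0,k]}^*,\ldots,Y_{(k,k]}^*\bigr).
\]
Define
\[
  H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad
  V=\begin{pmatrix}\cL&0\\0&\cR\end{pmatrix},\qquad
  \Gamma(u)=V^*(1-uH)^{-1}V.
\]
For \(0\le u<1/\gamma_k\), and with \(F=F(u^2)\), define the scalar matrix
\begin{equation}\label{eq:g}
  g(u)=\begin{pmatrix}
    \diag(F^{a+1})_{a=0}^k&uF^{k+1}\cdot1\\
    uF^{k+1}\cdot1&\diag(F^{k-a+1})_{a=0}^k
  \end{pmatrix}.
\end{equation}
By \eqref{eq:F-param}, \(1\le F^{k+1}\le4\). If \(A\) has \(n\times n\) blocks and
\(J\subset[n]\), then \(A_J\) denotes the matrix obtained by keeping, in every
block, the rows and columns in \(J\).

\begin{theorem}[Compressed resolvent for truncated arrays]\label{thm:compression}
Fix \(N\), \(0<\eta\le1/8\) and \(0<\eps<1\). There is \(C=C(N,\eta,\eps)\) such
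that the following holds for \(n\ge C\). Let the entries of \(Y_1,\ldots,Y_N\) be
independent copies of \(y/\sqrt n\), where
\[
  \E y=0,\qquad \E|y|^2=1,\qquad |y|\le2n^{1/2-\eta}.
\]
Let \(k\le2n^{\eta/40}\), and let \(J\subset[n]\) be deterministic with
\(|J|\le n^{1-2\eta/3}\). Then with probability at least \(1-n^{-10}\),
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\|Y_{(a,b]}\|\le(1+\eps)\gamma_{b-a}\) for \(0\le a<b\le k\);
\item \(\|(Y_{(a,b]})_J\|\le n^{-\eta/4}\) for \(0\le a<b\le k\);
\item \(\|\Gamma(u)_J-g(u)\otimes1\|\le Cn^{-\eta/16}\) for
  \(0\le u\le(1-\eps)/\gamma_k\).
\end{enumerate}
\end{theorem}

Since \(g(0)=1\), part (iii) shows in particular that \(\cL\) and \(\cR\) are
asymptotically isometric on \(\C^{k+1}\otimes\C^J\).

\subsection{Truncation}

Write \(w_e\), \(e=(\ell,i,j)\), for the \((i,j)\) entry of the \(\ell\)-th array,
and call \(i,j\) the \emph{indices} of \(e\). Given a level \(K\), call \(e\)
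\emph{large} if \(|w_e|>K\). Put \(\xi_e=w_e\) if \(e\) is not large. Otherwise let
\(\xi_e\) be an independent sample from the law of \(w\) conditioned on
\(|w|\le K\). The \(\xi_e\) are i.i.d.\ with this conditional law, and they are
independent of the family \((w_e\one_{\{|w_e|>K\}})_e\). Let \(\mu\) and
\(\varsigma^2\) be their mean and variance. Then
\begin{equation}\label{eq:decomposition}
  X_{\ell,n}=\varsigma\,(Y_\ell+S_\ell+Q),\qquad
  (Y_\ell)_{ij}=\frac{\xi_e-\mu}{\varsigma\sqrt n},\quad
  (S_\ell)_{ij}=\frac{w_e-\xi_e}{\varsigma\sqrt n},\quad
  Q_{ij}=\frac{\mu}{\varsigma\sqrt n}.
\end{equation}
The matrix \(S_\ell\) is supported on the large entries, and
\(\varsigma^{-k}P_{k,n}\) is the \((0,k)\) block of \((1-\cY-\cS-\cQ)^{-1}\).

Assume now that \(\E|w|^3<\infty\). Let \(T\) run through the powers of two. For
all \(n\in(T/2,T]\) we use the same level \(K=T^{3/8}\) and the same \(\xi_e\). Let
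\(J^T\) be the set of indices of the large entries with \(i,j\le T\), and put
\(J_n=J^T\cap[n]\). The third moment gives
\begin{equation}\label{eq:centering}
  \varsigma=1+O(T^{-3/8}),\qquad \|Q\|=O(T^{-1/4}),\qquad \E|J^T|=O(T^{7/8}).
\end{equation}
By Markov's inequality and Borel--Cantelli, almost surely
\(|J^T|\le T^{7/8}\log^2T\) for large \(T\). As \(J^T\) is independent of the
\(Y_\ell\), we may apply Theorem~\ref{thm:compression} with \(\eta=1/8\)
conditionally on it. We obtain, almost surely, the following property.
\begin{itemize}
\item[(\(*\))] For every \(\eps\in(0,1)\) and all large \(n\), conclusions
  (i)--(iii) hold for all \(k\le T^{1/320}\), both for \(J=J_n\) and for every
  singleton \(J\subset[n]\).
\end{itemize}
In the proof of Theorem~\ref{thm:products}, all \(o(\cdot)\) terms are almost sure
and uniform in \(k\le n^{1/320}\). The next lemma is proved in
Appendix~\ref{app:truncation}.

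\begin{lemma}[Reduction to one large entry]\label{lem:insertion}
Assume \(\E|w|^3<\infty\). Almost surely, for all large \(n\) there are matrices
\(S_1^\circ,\ldots,S_N^\circ\) with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Their nonzero entries are off-diagonal and have indices in \(J_n\). No two
  of these entries, in the same matrix or in different ones, share an index.
\item Put \(Z=M+\cL\cS^\circ\cR^*\) and \(\Lambda=\max\{\theta_{k,n},\sqrt k\}\),
  and let \(\vartheta\) be the largest modulus of an entry of \(\cS^\circ\). Then
  \[
    \|P_{k,n}-Z\|=o(\Lambda),\qquad |\vartheta-\theta_{k,n}|=o(\Lambda).
  \]
\end{enumerate}
\end{lemma}

By \eqref{eq:phi-facts}, \(\Phi_k(\theta_{k,n})\ge\Lambda\) and
\(\Phi_k(\vartheta)/\Phi_k(\theta_{k,n})\to1\). Theorem~\ref{thm:products} is
therefore reduced to
\begin{equation}\label{eq:goal}
  \|Z\|=(1+o(1))\,\Phi_k(\vartheta).
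\end{equation}

\subsection{The Upper Bound in Theorem~\ref{thm:products}}

\begin{lemma}[Outlier criterion]\label{lem:criterion}
Fix \(\eps>0\). Uniformly in \(x\ge(1+\eps)\sqrt k\), there is a factor \(1+o(1)\)
such that
\[
  \|Z\|<\phi_k(x)\quad\Longleftrightarrow\quad(1+o(1))\,\vartheta<x.
\]
\end{lemma}

\begin{proof}
Put \(u=1/\phi_k(x)\). The logarithmic derivative in \eqref{eq:phi-facts} is at
least \((1-k/x^2)/2\). Hence \(u\le(1-\eps')/\gamma_k\) for some \(\eps'>0\)
depending only on \(\eps\). By (\(*\)), \(1-uH\) is positive definite and (iii)
applies. This settles the case \(\cS^\circ=0\), so assume \(\vartheta>0\).

The norm \(\|Z\|\) is the largest eigenvalue of \(H+V\Sigma V^*\), where
\(\Sigma=\bigl(\begin{smallmatrix}0&\cS^\circ\\\cS^{\circ*}&0\end{smallmatrix}\bigr)\).
Denote the coordinates in the domain of \(V\) by \((L,a,i)\) and \((R,a,i)\). A
nonzero entry \((i,j)\) of \(S^\circ_{I_s}\) couples \((L,s-1,i)\) with
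\((R,s,j)\). By Lemma~\ref{lem:insertion}(i), these pairs of coordinates are
disjoint. Let \(\cH\) be their span, and let \(\Gamma_\cH\) and \(g_\cH\) be the
compressions of \(\Gamma(u)\) and \(g(u)\otimes1\) to \(\cH\). Conjugating
\(1-uH-uV\Sigma V^*\) by \((1-uH)^{-1/2}\) shows that
\[
  u\|Z\|<1\quad\Longleftrightarrow\quad
  u\,\lambda_{\max}\bigl(\Gamma_\cH^{1/2}\Sigma\,\Gamma_\cH^{1/2}\bigr)<1.
\]

The off-diagonal part of \(g(u)\otimes1\) joins \((L,a,i)\) to \((R,a,i)\). No index
is both a row index and a column index of nonzero entries of the \(S^\circ_\ell\),
so \(g_\cH\) is diagonal. On the pair described above its entries are \(F^s\) and
\(F^{k-s+1}\), whose product does not depend on \(s\). Thus
\(g_\cH^{1/2}\Sigma g_\cH^{1/2}\) is a direct sum of \(2\times2\) matrices with
eigenvalues \(\pm|(S^\circ_{I_s})_{ij}|F^{(k+1)/2}\). Since
\(\|\Gamma_\cH-g_\cH\|=o(1)\), \(1\le g_\cH\le4\) and \(\|\Sigma\|=\vartheta\),
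\[
  u\,\lambda_{\max}\bigl(\Gamma_\cH^{1/2}\Sigma\,\Gamma_\cH^{1/2}\bigr)
  =(1+o(1))\,u\vartheta F^{(k+1)/2}=(1+o(1))\,\vartheta/x,
\]
where the last equality is \eqref{eq:F-param}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
Take \(x=(1+\eps)\max\{\vartheta,\sqrt k\}\). Lemma~\ref{lem:criterion} and
\eqref{eq:phi-facts} give \(\|Z\|<\phi_k(x)\le(1+\eps)\Phi_k(\vartheta)\) for all
large \(n\).
\end{proof}

\section{The Proof of Theorem~\ref{thm:compression}}
\label{sec:compression}

We compute \(\Gamma\) for circular variables, express it through a matrix that is
affine in the \(Y_\ell\), and compare the spectra of such matrices with their free
models. Adding a border to the matrix turns the comparison of spectra into a bound
on the compressed resolvent. A superscript \(c\) means that each \(Y_\ell\) has
been replaced by \(c_\ell\).

\subsection{The Fuss--Catalan Computation}

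\begin{lemma}\label{lem:free}
For all labels, \(\|M^c\|=\gamma_k\). Moreover,
\((\mathrm{id}\otimes\tau)\Gamma^c(u)=g(u)\) for \(0\le u<1/\gamma_k\).
\end{lemma}

\begin{proof}
Write \(M^c=m=l_ar_a\), where \(l_a\) is the product of the first \(a\) letters.
Consider the formal series
\[
  f_a(t)=\sum_{j\ge0}t^j\,\tau\bigl(l_a^*(mm^*)^jl_a\bigr).
\]
Let \(a\ge1\). In a contributing pairing, the last letter \(c_{I_a}\) and its
partner enclose equally many starred and unstarred letters. The partner is
therefore the first letter of a copy of \(l_a^*\): either the initial copy, or the
one inside some \(m^*=r_a^*l_a^*\). It has the correct label, and the enclosed word
is \(l_{a-1}^*(mm^*)^il_{a-1}\) for some \(0\le i\le j\). The word to the left of
the partner is empty if \(i=j\), and is \(l_a^*(mm^*)^{j-i-1}mr_a^*\) otherwise. By
traciality its trace is \(\tau((mm^*)^{j-i})\) in both cases. Hence
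\(f_a=f_0f_{a-1}\), and so \(f_a=f_0^{a+1}\).

Traciality also gives \(f_0=1+tf_k\). Therefore \(f_0=F\), and \(\|m\|=\gamma_k\)
because \(\tau\) is faithful. With \(t=u^2\), the blocks of \(\Gamma^c(u)\) are
\[
  l_a^*(1-tmm^*)^{-1}l_b,\qquad r_a(1-tm^*m)^{-1}r_b^*,\qquad
  u\,l_a^*(1-tmm^*)^{-1}mr_b^*,
\]
and the adjoints of the last kind. For \(a\ne b\), every word in their expansions
has unequal numbers of starred and unstarred letters, so the trace is zero. For
\(a=b\), the first trace is \(F^{a+1}\). The second is \(F^{k-a+1}\), by the same
computation for \(m^*\). The third is \(uf_k=uF^{k+1}\), by traciality.
\end{proof}

\subsection{The Linearization}

Let \(\iota_a\colon\C^n\to\C^{k+1}\otimes\C^n\) be the inclusion of the \(a\)-th
block. Put
\[
  \bL_u=\begin{pmatrix}0&1-\cY\\1-\cY^*&0\end{pmatrix}-u\,\mathbf E\mathbf E^*,
  \qquad
  \mathbf E=\begin{pmatrix}0&\iota_k\\\iota_0&0\end{pmatrix}.
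\]
Then
\(\bL_0^{-1}=\bigl(\begin{smallmatrix}0&\cN^*\\\cN&0\end{smallmatrix}\bigr)\),
\(\mathbf E^*\bL_0^{-1}=V\) and \(\mathbf E^*\bL_0^{-1}\mathbf E=H\). By the
Woodbury identity, \(\bL_u\) is invertible exactly when \(1-uH\) is, and in that
case
\begin{equation}\label{eq:woodbury}
  \bL_u^{-1}=\bL_0^{-1}+u\Gamma(u).
\end{equation}
If \(\|Y_{(a,b]}\|\le4\sqrt k\) for all \(a\le b\), then summing over block
diagonals, and over the blocks of \(\cL\) and \(\cR\), gives
\begin{equation}\label{eq:crude}
  \|\cN\|\le Ck^{3/2},\qquad \|V\|^2\le Ck^2.
\end{equation}
By Lemma~\ref{lem:free} these bounds hold for circular variables. Consequently
\begin{equation}\label{eq:free-gap}
  \|(\bL_u^c)^{-1}\|\le Ck^{3/2}\qquad\text{for }0\le u\le\frac1{(1+\eps)\gamma_k}.
\end{equation}

\subsection{Comparison with the Free Model}

We use the sharp matrix concentration theorem of \cite[Section~2.3.2]{bvh}, which
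builds on \cite{bbvh}. Let \(\mathbf X=Z_0+\sum_eZ_e\) be a self-adjoint
\(D\times D\) matrix, with \(Z_0\) deterministic and the \(Z_e\) independent,
centered, self-adjoint and of norm at most \(R\). Let
\(\sigma^2=\|\sum_e\E Z_e^2\|\), and let \(v^2\) be the norm of the covariance
matrix of the entries of \(\mathbf X\). Write the Gaussian matrix with the same
mean and covariance as \(Z_0+\sum_ig_iG_i\), with \(g_i\) independent standard real
Gaussians. Put \(\mathbf X_{\rm free}=Z_0\otimes1+\sum_iG_i\otimes s_i\), with
\(s_i\) free standard semicircular variables. Then for \(t\ge0\), with probability
at least \(1-2De^{-t}\), every eigenvalue of \(\mathbf X\) is within
\begin{equation}\label{eq:bvh}
  C\bigl(v^{1/2}\sigma^{1/2}(\log D)^{3/4}+vt^{1/2}
  +R^{1/3}\sigma^{2/3}t^{2/3}+Rt\bigr)
\end{equation}
of the spectrum of \(\mathbf X_{\rm free}\). Here \(C\) is universal.

\begin{lemma}\label{lem:transfer}
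In the setting of Theorem~\ref{thm:compression}, there are a Hilbert space
\(\mathcal F\) and a free circular family \(c_1,\ldots,c_N\) acting on
\(\C^n\otimes\mathcal F\) with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let \(\mathbf X\) have size at most \(n^2\) and equal a deterministic
  self-adjoint matrix minus
  \(\bigl(\begin{smallmatrix}0&\cY\\\cY^*&0\end{smallmatrix}\bigr)\oplus0\).
  With probability at least \(1-2n^2e^{-\log^2n}\), every eigenvalue of
  \(\mathbf X\) is within \(n^{-\eta/3}\log^2n\) of the spectrum of
  \(\mathbf X^c\).
\item For every matrix \(z\) over the \(C^*\)-algebra of the \(c_\ell\), the
  compression of \(z-(\mathrm{id}\otimes\tau)(z)\otimes1\) to the coordinates in
  \(J\) has norm at most \(Cn^{-\eta/3}\|z\|\).
\end{enumerate}
\end{lemma}

\begin{proof}
The summand \(Z_e\), \(e=(\ell,i,j)\), is the self-adjoint dilation of
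\(-(Y_\ell)_{ij}A_\ell\otimes E_{ij}\). The matrices \(A_\ell\otimes E_{ij}\) have
norm at most one and are orthogonal for the Hilbert--Schmidt product, with squared
Hilbert--Schmidt norm at most \(k\). Also \(\sum_\ell A_\ell A_\ell^*\le1\) and
\(\sum_\ell A_\ell^*A_\ell\le1\). Hence
\[
  R\le2n^{-\eta},\qquad \sigma\le1,\qquad v^2\le4k/n.
\]
For \(t=\log^2n\), the quantity \eqref{eq:bvh} is \(o(n^{-\eta/3}\log^2n)\).

We next identify the free model. Choose a unit vector
\((\lambda_1,\lambda_2)\in\C^2\) such that \(\lambda_1g_1+\lambda_2g_2\) has the same
real covariance as \(y\). Realize the semicircular variables as
\(\mathsf l_{\ell ijp}+\mathsf l_{\ell ijp}^*\), \(p=1,2\), on a full Fock space
\(\mathcal F\). The free model replaces \(Y_\ell\) by \(U_\ell+W_\ell^*\), where
\[
  U_\ell=n^{-1/2}\sum_{i,j,p}\lambda_pE_{ij}\otimes\mathsf l_{\ell ijp},\qquad
  W_\ell=n^{-1/2}\sum_{i,j,p}\overline{\lambda_p}\,E_{ji}\otimes\mathsf l_{\ell ijp}.
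\]
Let \(\Pi\) be the projection onto \(\C^J\otimes\mathcal F\). The relations
\(\mathsf l_\alpha^*\mathsf l_\beta=\delta_{\alpha\beta}\) give
\[
  U_\ell^*U_\ell=W_\ell^*W_\ell=1,\qquad
  W_\ell^*U_\ell=\frac{\E y^2}{n},\qquad
  U_\ell^*\Pi U_\ell=W_\ell^*\Pi W_\ell=\frac{|J|}{n},
\]
and operators with different labels have orthogonal ranges. Since
\(U_\ell^*W_\ell\) is a scalar of modulus at most \(1/n\), normalizing
\(W_\ell-U_\ell(U_\ell^*W_\ell)\) gives an isometry \(W_\ell'\) with
\(U_\ell^*W_\ell'=0\) and \(\|W_\ell'-W_\ell\|=O(1/n)\).

The \(2N\) isometries \(U_\ell,W_\ell'\) have orthogonal ranges. Let \(\Pi_0\) be the
projection onto the orthogonal complement of these ranges. Their adjoints lower
the tensor degree by one. By induction on the degree, \(\C^n\otimes\mathcal F\) is
thus the orthogonal sum of the images of the range of \(\Pi_0\) under all words in
the isometries. So they are unitarily equivalent to a multiple of \(2N\) creation
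operators. It follows that \(c_\ell=U_\ell+W_\ell'^*\) is a free circular family,
and that \(\Pi_0z\Pi_0=\tau(z)\Pi_0\) on its \(C^*\)-algebra. As
\(\|\mathbf X_{\rm free}-\mathbf X^c\|=O(1/n)\), part (a) follows.

For (b), note that
\[
  \|(1-\Pi_0)\Pi\|^2\le\sum_\ell\bigl(\|\Pi U_\ell\|^2+\|\Pi W_\ell'\|^2\bigr)
  \le Cn^{-2\eta/3}.
\]
Let the projections act blockwise. The centered matrix
\(z_0=z-(\mathrm{id}\otimes\tau)(z)\otimes1\) satisfies \(\Pi_0z_0\Pi_0=0\) and
\(\|z_0\|\le2\|z\|\). Hence \(\|\Pi z_0\Pi\|\le4\|z\|\,\|(1-\Pi_0)\Pi\|\).
\end{proof}

\subsection{Completing the Resolvent Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
We apply Lemma~\ref{lem:transfer}(a) to polynomially many matrices, so the total
failure probability is below \(n^{-10}\) for large \(n\).

First take \(\mathbf X=\bL_u\), with \(u\) in a \(1/n\)-net of the interval in
\eqref{eq:free-gap}. The spectrum of \(\bL_u^c\) is at distance at least
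\(C^{-1}k^{-3/2}\gg n^{-\eta/3}\log^2n\) from zero. Since \(u\mapsto\bL_u\) is
\(1\)-Lipschitz, \(\bL_u\) is invertible on the whole interval, with
\(\|\bL_u^{-1}\|\le Ck^{3/2}\). So \(H\) has no eigenvalue in
\([(1+\eps)\gamma_k,\infty)\). Applying this to each subword proves (i).

Next let \(u\in[0,(1-\eps)/\gamma_k]\) be an integer multiple of \(n^{-\eta/8}\).
By \eqref{eq:woodbury} and Lemma~\ref{lem:free},
\[
  \widehat g(u):=(\mathrm{id}\otimes\tau)\bigl((\bL_u^c)^{-1}\bigr)
  =\begin{pmatrix}0&1\\1&0\end{pmatrix}+ug(u).
\]
Let \(\mathbf J\) be the inclusion of the coordinates in \(J\). For real \(s\),
consider the bordered matrix
\[
  \mathbf B_s=\begin{pmatrix}\bL_u&\mathbf J\\
  \mathbf J^*&(\widehat g(u)+s)\otimes1\end{pmatrix}.
\]
The Schur complement of \(\bL_u\) in \(\mathbf B_s\) is \(s-\Delta\), where
\(\Delta=(\bL_u^{-1})_J-\widehat g(u)\otimes1\). By Lemma~\ref{lem:transfer}(b)
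and \eqref{eq:free-gap}, \(\|\Delta^c\|\le Ck^{3/2}n^{-\eta/3}=o(n^{-\eta/4})\). For
\(|s|\ge n^{-\eta/4}\), the block inversion formula therefore gives
\[
  \|(\mathbf B_s^c)^{-1}\|\le Ck^3n^{\eta/4}\le Cn^{13\eta/40}.
\]
Since \(13/40<1/3\), Lemma~\ref{lem:transfer}(a) and a \(1/n\)-net in \(s\) show that
\(\mathbf B_s\) is invertible whenever \(n^{-\eta/4}\le|s|\le n\). No such \(s\) is
then an eigenvalue of the self-adjoint matrix \(\Delta\). As
\(\|\Delta\|\le Ck^{3/2}<n\), we conclude that \(\|\Delta\|\le n^{-\eta/4}\).

At \(u=0\) this says \(\|\cN_J-1\|\le n^{-\eta/4}\), which implies (ii). At a
positive grid point, subtracting the case \(u=0\) and using \eqref{eq:woodbury}
gives
\[
  \|\Gamma(u)_J-g(u)\otimes1\|\le2n^{-\eta/4}/u\le2n^{-\eta/8}.
\]
Every point of \([0,(1-\eps)/\gamma_k]\) is within \(n^{-\eta/8}\) of a positive grid
point. On this interval \(u\|H\|\le1-\eps^2\) by (i). By \eqref{eq:crude}, both
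\(\Gamma\) and \(g\) are thus Lipschitz there, with constant
\(Ck^{5/2}\le Cn^{\eta/16}\). This proves (iii).
\end{proof}

\section{The Lower Bound in Theorem~\ref{thm:products}}
\label{sec:lower}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
Fix \(\eps>0\). If \(\vartheta\ge(1+\eps)^2\sqrt k\), apply
Lemma~\ref{lem:criterion} with \(x=\vartheta/(1+\eps)\). For large \(n\) it gives
\(\|Z\|\ge\phi_k(x)\ge\Phi_k(\vartheta)/(1+\eps)\). In the remaining case
\(\Phi_k(\vartheta)\le(1+\eps)^2\gamma_k\). It therefore suffices to prove
\(\|Z\|\ge(1-o(1))\gamma_k\). We use the square-root singularity of \(F\), which is
uniform in \(k\).

Suppose that, for some \(\delta\in(0,1)\), we have
\(\|Z\|^2\le(1-\delta)\gamma_k^2\) along a sequence of pairs \((n,k)\) with
\(n\to\infty\). Let \(s_1,\ldots,s_n\) be the singular values of \(M\), and put
\[
  f(z)=\frac1n\sum_{i=1}^n\frac{s_i^2}{1-zs_i^2/\gamma_k^2}.
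\]
For \(z=u^2\gamma_k^2\), this is the normalized trace of the block
\(M^*(1-u^2MM^*)^{-1}M\) of \(\Gamma(u)\). Take \(\eps=\delta^2/32\), and for
\(j=1,2\) put \(x_j=(1+j\eps)\sqrt k\) and \(z_j=\gamma_k^2/\phi_k(x_j)^2\). As in
Lemma~\ref{lem:criterion}, the \(z_j\) are bounded away from \(1\). Property
(\(*\)) for singletons gives \(f(0)=1+o(1)\) and
\[
  f(z_1)-f(z_2)=(1+x_1^{-2})^{k+1}-(1+x_2^{-2})^{k+1}+o(1)
  \ge k(x_1^{-2}-x_2^{-2})+o(1)\ge\eps+o(1).
\]
On the other hand, \eqref{eq:phi-facts} gives
\(\log(\phi_k(x_2)/\gamma_k)\le8\eps^2\), so \(0\le z_1-z_2\le16\eps^2\).

The matrix \(Z-M\) has rank at most \(k|J_n|\). Hence at most \(k|J_n|\) of the
\(s_i^2\) exceed \((1-\delta)\gamma_k^2\). These contribute
\(O(k^2|J_n|/n)=o(1)\) to each \(f(z_j)\). The sum of the other terms has derivative
at most \(f(0)/\delta^2\) on \([0,1]\). Therefore
\(\eps\le16\eps^2/\delta^2+o(1)=\eps/2+o(1)\), a contradiction.
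\end{proof}

Together with Appendix~\ref{app:truncation}, this proves
Theorems~\ref{thm:products} and~\ref{thm:powers}.

\section{The Proof of Theorem~\ref{thm:regular}}
\label{sec:regular}

Below the third moment, entries of \(X_n\) of size greater than one may share
indices, and Lemma~\ref{lem:insertion} is no longer available. We replace it by
the following estimate, proved in Appendix~\ref{app:martingale}.

\begin{lemma}[Terms with several large entries]\label{lem:martingale}
Fix \(k\) and \(2<q<4\), and assume \(\E|w|^q<\infty\). Put
\[
  \eta=\frac{q-2}{4q},\qquad \rho=n^{-\eta/2},\qquad B=n^{2/q-1/2},
\]
and use the decomposition \eqref{eq:decomposition} at level \(K=n^{1/2-\eta}\). Let
\(\cN'=(1-\cY-\cQ)^{-1}\) and \(\cK'=\cS(1-\cN'\cS)^{-1}\). Then, with probability
tending to one,
\[
  \|\cK'-\cS\|\le C\rho B\log^2n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
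Theorem~\ref{thm:products} covers \(\alpha>3\), so let \(2<\alpha\le3\). Choose
\(b_n\) with \(n^2\Prob(|w|>b_n\sqrt n)\to1\). Then \(b_n=n^{2/\alpha-1/2+o(1)}\), and
\(\theta_{k,n}/b_n\) converges in law to a positive finite limit. In particular
\(\Phi_k(\theta_{k,n})/\theta_{k,n}\to1\) in probability. Choose
\(q\in(2,\alpha)\) so close to \(\alpha\) that \(2/q-(q-2)/(8q)<2/\alpha\).
Lemma~\ref{lem:martingale} then gives \(\|\cK'-\cS\|=o_{\Prob}(b_n)\).

Let \(J\) be the set of indices of the large entries of the \(n\times n\) matrices.
The \(q\)-th moment gives \(\E|J|\le Cn^{1-q\eta}\), \(\|Q\|\le Cn^{-q\eta}\) and
\(\varsigma\to1\); see \eqref{eq:z-moments}. Thus Theorem~\ref{thm:compression}
applies conditionally on \(J\), with probability tending to one. It shows that
\(\|\cN'\|\le C\) and \(\|\cN'-\cN\|=o(1)\). It also shows that the first block row
of \(\cN'\), and the adjoint of its last block column, are asymptotically isometric
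on \(\C^{k+1}\otimes\C^J\). Now \(\cK'\) is supported on these coordinates, and
\[
  (1-\cY-\cQ-\cS)^{-1}=\cN'+\cN'\cK'\cN'.
\]
Taking the \((0,k)\) block, we obtain
\[
  \|P_{k,n}\|=(1+o_{\Prob}(1))\|\cK'\|+O_{\Prob}(1)
  =(1+o_{\Prob}(1))\max_{s\le k}\|X_{I_s,n}\|+o_{\Prob}(b_n).
\]

It remains to recall why \(\|X_n\|=\theta_n+o_{\Prob}(b_n)\); compare \cite{abp}.
The expected number of entries of \(X_n\) with modulus above \(b_n/\log^2n\) is
\(n^{o(1)}\). With probability tending to one there is such an entry and they all
lie in distinct rows and columns, so they form a matrix of norm \(\theta_n\). The
other entries form a matrix whose mean has norm at most \(\log^2n/b_n\). By
\eqref{eq:freedman} below, its centered part has norm
\(O_{\Prob}(\sqrt{\log n}+b_n/\log n)\).
\end{proof}

\section{The Proofs of Theorem~\ref{thm:sharp} and Corollaries~\ref{cor:laws} and~\ref{cor:long}}
\label{sec:sharp}

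We first show that large entries planted in one column are visible in every fixed
power, as soon as the variance is finite.

\begin{lemma}[Planted entries]\label{lem:planted}
Fix \(k\) and a sequence \(r_n=o(\sqrt n)\). With probability tending to one,
\[
  \|(X_n+ve_3^*)^k\|\ge0.9\|v\|-2
  \qquad\text{for all }v\in\operatorname{span}(e_1,e_2)\text{ with }\|v\|\le r_n.
\]
\end{lemma}

\begin{proof}
Write \(X=X_n\), and let \(Y\) be given by \eqref{eq:decomposition} at level
\(K=n^{3/8}\). The pairs \((X_{ij},Y_{ij})\) are independent and centered, and
\(n\E|X_{ij}-Y_{ij}|^2\to0\). Expand
\[
  \det(1-zX)=\sum_bd_b(X)z^b,\qquad
  \operatorname{adj}(1-zX)e_i=\sum_bv_b(X)z^b.
\]
The coefficient \(d_b\), and each coordinate of \(v_b\), is a signed sum of distinct
squarefree monomials of degree \(b\). Those in \(d_b\) are indexed by a permutation
of \(b\) indices, so there are at most \(n^b\). Those in \(v_b\) are indexed by a
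self-avoiding path ending at \(i\) and a permutation of other indices, so there
are at most \((b+1)n^b\) in all coordinates together. As in \cite{bcg}, distinct
squarefree monomials are orthogonal, whether evaluated at \(X\) or at \(Y\). For
fixed \(b\), it follows that \(d_b(X)\) and \(v_b(X)\) are bounded in \(L^2\), and that
\(d_b(X)-d_b(Y)\) and \(v_b(X)-v_b(Y)\) tend to zero in \(L^2\). The identity
\[
  X^be_i=v_b(X)-\sum_{j=1}^bd_j(X)X^{b-j}e_i
\]
and induction give \(\|X^be_i-Y^be_i\|\to0\) in probability.

Apply Theorem~\ref{thm:compression} to \(Y\) with \(J=\{1,2,3\}\). In probability,
the vectors \(X^be_1,X^be_2,X^be_3\) are asymptotically orthonormal, and
\((X^b)_{33}\to0\) for \(b\ge1\). For \(i=1,2\), exchangeability gives
\(\E[|(X^b)_{3i}|^2;\|X^be_i\|\le2]\le4/(n-1)\). Hence
\(e_3^*X^bv=o_{\Prob}(1)\), uniformly in the allowed \(v\). Apart from \(X^ke_3\),
the terms of \((X+ve_3^*)^ke_3\) have the form
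\[
  X^{b_0}v\,(e_3^*X^{b_1}v)\cdots(e_3^*X^{b_{r-1}}v)\,(X^{b_r})_{33},\qquad r\ge1.
\]
Each has norm \(o_{\Prob}(1)\|v\|\), except \(X^{k-1}v\), whose norm is
\((1+o_{\Prob}(1))\|v\|\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The conditions \(\E|w|^4<\infty\) and \(t^4\Prob(|w|>t)\to0\) both imply a finite
third moment. They give \(\theta_n\to0\) almost surely and in probability,
respectively. So their sufficiency follows from Theorem~\ref{thm:powers}.

For necessity, finite variance and a diagonal argument provide \(\eps_n\to0\) with
\[
  \sum_nn\Prob(|w|>\eps_nn)<\infty,\qquad n^2\Prob(|w|>\eps_nn)\to0.
\]
Fix \(A\ge8\). For an off-diagonal position \(e\) of \(X_n\), let \(G_{e,n}\) be the
event \(A\sqrt n<|w_e|\le\eps_nn\), and let \(p_n\) be its probability. Replace
\(w_e\) by an independent copy and apply Lemma~\ref{lem:planted}, with indices
permuted, to the resulting matrix. This gives, uniformly in \(e\),
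\begin{equation}\label{eq:planted}
  \Prob\bigl(G_{e,n}\cap\{\|X_n^k\|\ge A/2\}\bigr)=(1-o(1))p_n.
\end{equation}

(i) If \(\E|w|^4=\infty\), then \(\sum_n(n-1)p_n=\infty\). The events
\(G_{(i,n),n}\), \(1\le i<n\), \(n\ge2\), are independent. The Kochen--Stone lemma
\cite{kochen-stone} states that if \(\sum_j\Prob(D_j)=\infty\), then infinitely many
\(D_j\) occur with probability at least
\[
  \limsup_{m\to\infty}\Bigl(\sum_{j\le m}\Prob(D_j)\Bigr)^2\Big/
  \sum_{i,j\le m}\Prob(D_i\cap D_j).
\]
For the events in \eqref{eq:planted} with \(e=(i,n)\), this quantity is one. Thus
\(\limsup_n\|X_n^k\|\ge A/2\) almost surely, for every \(A\).

(ii) If \(t^4\Prob(|w|>t)\not\to0\), then \(m_n=n(n-1)p_n\) is bounded away from zero
along a subsequence. The number of \(e\) for which \(G_{e,n}\) occurs has second
moment at most \(m_n+m_n^2\). By \eqref{eq:planted} and Cauchy--Schwarz,
\(\Prob(\|X_n^k\|\ge A/2)\ge(1-o(1))m_n/(1+m_n)\). Taking \(A>2\gamma_k\) rules out
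convergence to \(\gamma_k\).

(iii) Choose \(A\ge30\) with \(\Phi_k(A)\le1.1A\). Choose integers \(n_r\ge2\) with
\[
  n_{r+1}\ge n_r^2,\qquad \sum_rA^2n_r^{-1/2}<1,\qquad
  \sum_r\psi(A\sqrt{n_r})\,n_r^{-3/2}<\infty.
\]
Let \(w\) be symmetric, with \(|w|=A\sqrt{n_r}\) with probability \(n_r^{-3/2}\). On
the remaining event, let \(|w|\) be the constant that makes the variance one. Then
\(\E\psi(|w|)<\infty\). For \(n=n_r\), we have \(\Prob(\theta_n>A)=O(1/n)\).

Let \(\nu\) count the unordered pairs of off-diagonal entries of \(X_n\) that lie in
a common column and both have modulus \(A\). Then \(\E\nu\to1/2\) and
\(\E\nu^2\le\E\nu+(\E\nu)^2+O(n^{-1/2})\). Resampling both entries of a pair and
using Lemma~\ref{lem:planted} with \(\|v\|=\sqrt2A+o_{\Prob}(1)\) gives
\[
  \E\bigl[\nu;\ \|X_n^k\|\ge1.2A\bigr]=(1-o(1))\E\nu.
\]
By Cauchy--Schwarz, \(\|X_n^k\|/\Phi_k(\theta_n)\ge12/11\) with probability bounded
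away from zero along \((n_r)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:laws}]
We have \(\Prob(\theta_{k,n}\le x)=(1-\Prob(|w|>x\sqrt n))^{dn^2}\). This gives the
limit law of \(\theta_{k,n}\) in (i) and of \(\theta_{k,n}/b_n\) in (ii). Apply
Theorem~\ref{thm:regular}. The atom in (i) has mass \(\Prob(\zeta\le\sqrt k)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Put \(p=4/(1+\beta)\). By the Borel--Cantelli lemmas,
\(n^{-2/p}\max_{i,j\le n}|w_{ij}|\) tends to zero almost surely if
\(\E|w|^p<\infty\), and is almost surely unbounded otherwise. Since
\(2/p=(1+\beta)/2\), the same dichotomy holds for \(\theta_{k_n,n}/\sqrt{k_n}\).
Apply Theorem~\ref{thm:products} and \eqref{eq:phi-facts}.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Under a finite third moment, powers and products from a fixed finite pool have
norms given by one function of their largest entry. The reason is visible in
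\eqref{eq:g}. A large entry in the \(s\)-th factor meets the weights \(F^s\) and
\(F^{k-s+1}\), and only their product matters. Copies of the entry in different
factors do not interact to leading order. The constant \(\gamma_k\) of \cite{xcz}
is the value of this function below the threshold \(\sqrt k\).

Three restrictions remain. The exponent \(1/320\) comes from the error terms in
Theorem~\ref{thm:compression} and has not been optimized. For tail index in
\((2,3]\) with infinite third moment, we prove only convergence in probability at
fixed \(k\). Finally, the necessity statements under finite variance alone are
proved for powers. For general labels they follow from
Theorem~\ref{thm:products} when the third moment is finite.

\appendix

\section{Auxiliary Proofs for the Truncation}
\label{app:truncation}

\begin{lemma}[Geometry of the large entries]\label{lem:geometry}
Assume \(\E|w|^3<\infty\). Consider the entries with indices in \([T]\) and the level
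\(K=T^{3/8}\). Almost surely, for all large dyadic \(T\), no diagonal entry is large,
each index belongs to at most eight large entries, and
\(\max_e|w_e|\le T^{2/3}\). Moreover, almost surely,
\[
  \delta_T:=T^{-1}\max\{|w_ew_f|:e\ne f\text{ share an index}\}\to0.
\]
\end{lemma}

\begin{proof}
An entry is large with probability \(O(T^{-9/8})\). So the first assertion fails
with probability \(O(T^{-1/8})\), and the second with probability at most
\(T(CT^{-1/8})^9=O(T^{-1/8})\). There are \(O(T^3)\) pairs in the definition of
\(\delta_T\). If \(w'\) is an independent copy of \(w\), summing over dyadic \(T\)
gives
\[
  \sum_TT^2\Prob(|w|>T^{2/3})\le C\E|w|^3,\qquad
  \sum_TT^3\Prob(|ww'|>\eps T)\le C\eps^{-3}(\E|w|^3)^2.
\]
All assertions follow from Borel--Cantelli.
\end{proof}

If row \(i\) of one of the \(T\times T\) arrays contains a large entry, let \(h_i\) be
the least number \(2^m\), \(m\in\mathbb Z\), that is at least \(|w_e|/\sqrt T\) for
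all large \(e\) in row \(i\). Otherwise put \(h_i=0\). Define \(h_i'\) in the same way
for columns. We regard \(h,h'\) as diagonal matrices, restricted to \([n]\) and
acting on every block.

\begin{lemma}[Weighted bound]\label{lem:weighted}
Assume \(\E|w|^3<\infty\). The matrix \(\cA=h'^{1/2}\cN h^{1/2}\) satisfies
\(\|\cA\|=o(1)\), almost surely and uniformly in \(k\le n^{1/320}\).
\end{lemma}

\begin{proof}
A large entry in column \(i\) and one in row \(i\) are distinct, because neither is
diagonal. So the diagonal blocks of \(\cA\) have norm at most \(2\delta_T^{1/2}\).
Put \(\bar k=\lfloor T^{1/320}\rfloor\). Summing over block diagonals, it suffices
to prove
\begin{equation}\label{eq:weighted}
  \|h'^{1/2}Y_{(a,b]}h^{1/2}\|=o(1/\bar k)
  \qquad(0\le a<b\le\bar k,\ T/2<n\le T).
\end{equation}
Put \(r=T^{1/32}\), and split this matrix according to whether \(h_i'h_j\le r\) or
\(h_i'h_j>r\).

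\emph{Small weights.}
By Lemma~\ref{lem:geometry}, \(h'\) takes \(O(\log T)\) nonzero values. For each such
value \(x\), the entries with \(h_i'=x\) and \(0<h_j\le r/x\) form a weighted
submatrix of \((Y_{(a,b]})_{J_n}\). By (\(*\)), its norm is at most
\(r^{1/2}n^{-1/32}\). The part with small weights thus has norm
\(O(T^{-1/64}\log T)=o(1/\bar k)\).

\emph{A maximal inequality in \(n\).}
Fix \(a<b\) and put \(m=b-a\). Let \(G_n\) be the matrix \(Y_{(a,b]}\) in dimension
\(n\), padded with zeros to size \(T\). Let \(\Omega_T\) be the event that
\(\|G_n\|\le4\bar k^{1/2}\) for all \(a,b,n\) in \eqref{eq:weighted}. It depends only
on \(\xi\), and by (\(*\)) it holds for all large \(T\). For \(n<n'\), the matrix
\(G_{n'}-(n/n')^{m/2}G_n\) has rank at most \(2m(n'-n)\), because each unnormalized
factor changes in only \(n'-n\) rows and columns. Also
\((1-(n/n')^{m/2})^2\le m(n'-n)/n'\). On \(\Omega_T\) we therefore have
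\[
  \|G_{n'}-G_n\|_{\HS}^2\le C\bar k^2(n'-n),\qquad \|G_T\|_{\HS}^2\le C\bar kT.
\]
We now use the Rademacher--Menshov argument. By the binary expansion of \(T-n\), the
difference \(G_T-G_n\) is a sum of increments over dyadic intervals, with at most
one interval of each length. Apply Cauchy--Schwarz to each entry, and then sum over
all entries and all dyadic intervals. This yields
\(\sum_{i,j}\max_n|(G_n)_{ij}|^2\le C\bar k^2T\log^2T\). Hence the numbers
\[
  m_{ij}=\sum_{a<b\le\bar k}\ \max_{T/2<n\le T}|(Y_{(a,b]})_{ij}|^2
\]
satisfy \(\sum_{i,j}m_{ij}\le C\bar k^4T\log^2T\) on \(\Omega_T\).

\emph{Large weights.}
We have \(h_i'h_j\le\max_{e,f}\zeta_{ef}\), where \(\zeta_{ef}=4|w_ew_f|/T\), the
entry \(e\) runs over column \(i\), and \(f\) runs over row \(j\). For the \(O(T^2)\)
pairs with \(e\ne f\),
\[
  \E[\zeta_{ef};\zeta_{ef}>r]\le r^{-2}\E\zeta_{ef}^3\le Cr^{-2}T^{-3}.
\]
For the \(N\) pairs with \(e=f\), the same expectation is at most
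\(r^{-1/2}\E\zeta_{ee}^{3/2}\le Cr^{-1/2}T^{-3/2}\). Thus
\(\E[h_i'h_j;h_i'h_j>r]\le C/(r^2T)\). Since \((h,h')\) is independent of \(\xi\),
Markov's inequality gives
\[
  \Prob\Bigl(\Omega_T\cap\Bigl\{\sum_{i,j}m_{ij}h_i'h_j\one_{\{h_i'h_j>r\}}
  >\bar k^4r^{-2}\log^4T\Bigr\}\Bigr)\le\frac{C}{\log^2T}.
\]
This is summable over dyadic \(T\). Almost surely, for large \(T\) and all \(a,b,n\),
the part with large weights therefore has Hilbert--Schmidt norm at most
\(\bar k^2r^{-1}\log^2T=o(1/\bar k)\). This proves \eqref{eq:weighted}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insertion}]
We use the following fact several times: a matrix with at most eight nonzero
entries in each row and column has norm at most eight times its largest entry. For
large \(T\) and a large entry \(e=(\ell,i,j)\),
\[
  |(S_\ell)_{ij}|\le3|w_e|/\sqrt T\le3\min\{h_i,h_j'\}.
\]
So we may write \(S_\ell=h^{1/2}B_\ell h'^{1/2}\), where \(B_\ell\) has the same
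support as \(S_\ell\) and entries bounded by \(3\). The \((i,j)\) entries of
\(h^{1/2}B_\ell\) and \(B_\ell h'^{1/2}\) are bounded by
\((3|(S_\ell)_{ij}|)^{1/2}\). Only the labels \(I_1,\ldots,I_k\) occur in \(\cB\) and
\(\cS\). Hence
\[
  \|\cB\|\le24,\qquad \|h^{1/2}\cB\|+\|\cB h'^{1/2}\|\le C\Lambda^{1/2},\qquad
  \|\cS\|\le C\Lambda.
\]
The matrix \(\cN\cS\) is nilpotent. With \(\cK=\cS(1-\cN\cS)^{-1}\), we have
\[
  (1-\cY-\cS)^{-1}=\cN+\cN\cK\cN,\qquad
  \cK-\cS=(h^{1/2}\cB)\,\cA\sum_{j\ge0}(\cB\cA)^j\,(\cB h'^{1/2}).
\]
Lemma~\ref{lem:weighted} gives \(\|\cK-\cS\|=o(\Lambda)\).

Let \(S_\ell^\circ\) keep the entries of \(S_\ell\) for which \(|w_e|^2>\delta_TT\).
Part (i) follows from Lemma~\ref{lem:geometry} and the definition of \(\delta_T\).
Also \(\|\cS-\cS^\circ\|\le24\delta_T^{1/2}\), so \(\|\cK-\cS^\circ\|=o(\Lambda)\). At
a position that is not kept, the entry of \(X_{\ell,n}\) is \(o(1)\). At a kept
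position it equals \(\varsigma(S_\ell^\circ)_{ij}+o(1)\). This proves
\(|\vartheta-\theta_{k,n}|=o(\Lambda)\).

It remains to restore \(Q\) and \(\varsigma\). By \eqref{eq:crude},
\(\|(1-\cY-\cS)^{-1}\|\le Ck^3\Lambda\). Lemma~\ref{lem:geometry} gives
\(\Lambda\le CT^{1/6}\). By \eqref{eq:centering} and a Neumann series, subtracting
\(\cQ\) changes this inverse by at most
\[
  Ck^6\Lambda^2T^{-1/4}\le C\Lambda\,T^{6/320-1/12}=o(\Lambda).
\]
The \((0,k)\) block now gives \(\varsigma^{-k}P_{k,n}=M+\cL\cK\cR^*+o(\Lambda)\). Both
\(\cK\) and \(\cS^\circ\) are supported on \(\C^{k+1}\otimes\C^{J_n}\), where \(\cL\) and
\(\cR\) have norm \(1+o(1)\). So we may replace \(\cK\) by \(\cS^\circ\), and we also
get \(\|Z\|\le C\Lambda\). Finally, \(\varsigma^k\to1\) by \eqref{eq:centering}.
\end{proof}

\section{The Proof of Lemma~\ref{lem:martingale}}
\label{app:martingale}

We use two martingale inequalities, in which \(\E_{t-1}\) denotes conditional
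expectation given the past. For a Hilbert-space martingale with differences \(d_t\)
and \(q\ge2\), the Burkholder--Rosenthal inequality \cite{pinelis} states that
\begin{equation}\label{eq:rosenthal}
  \E\max_m\Bigl\|\sum_{t\le m}d_t\Bigr\|^q
  \le C_q\E\Bigl(\sum_t\E_{t-1}\|d_t\|^2\Bigr)^{q/2}+C_q\sum_t\E\|d_t\|^q.
\end{equation}
Suppose instead that the \(d_t\) are \(D\times D\) matrices with \(\|d_t\|\le R\), and
that \(\sum_t\E_{t-1}d_td_t^*\) and \(\sum_t\E_{t-1}d_t^*d_t\) have norm at most
\(\sigma^2\). The matrix Freedman inequality \cite{tropp} then gives
\begin{equation}\label{eq:freedman}
  \Prob\Bigl(\max_m\Bigl\|\sum_{t\le m}d_t\Bigr\|\ge s\Bigr)
  \le2D\exp\Bigl(-\frac{s^2/2}{\sigma^2+Rs/3}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Put \(p=\Prob(|w|>K)\) and \(z=3n^{-1/2}|w|\one_{\{|w|>K\}}\). Since
\(q/2=1+2q\eta\) and \(\rho^{2q}=n^{-q\eta}\), the \(q\)-th moment gives
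\begin{equation}\label{eq:z-moments}
  p+\E z+\E z^2+\E z^q\le\frac{C\rho^{2q}}n,\qquad
  \E z^q\le\frac{CB^q}{n^2},\qquad \|Q\|\le C\rho^{2q}.
\end{equation}
We condition on \(\xi\). By Theorem~\ref{thm:compression}(i) we may assume
\(\|\cY\|\le3\), and hence \(\|\cN'\|\le C\).

\emph{Step 1: inserting the large entries one at a time.}
For \(t=1,\ldots,Nn^2\), choose independently a uniform position \(e=(\ell,i,j)\) and
a copy \(w_t\) of \(w\). Let \(z_t\) be the corresponding copy of \(z\), and put
\[
  x_t=\frac{w_t-\xi_e}{\varsigma\sqrt n}\one_{\{|w_t|>K\}},\qquad
  \Delta_t=x_tA_\ell\otimes E_{ij}.
\]
Then \(|x_t|\le z_t\). Since \(\E[w;|w|>K]=-(1-p)\mu\), we have
\(Nn^2\E\Delta_t=-\cQ-p\cY\). The number of nonzero \(x_t\) has the same law as the
number of large entries, and two nonzero \(x_t\) fall on the same position with
probability at most \(Nn^2p^2=o(1)\). We can therefore couple so that, with
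probability \(1-o(1)\), the nonzero steps list the large entries exactly once each.
In that case \(\sum_t\Delta_t=\cS\).

By Rosenthal's inequality for nonnegative variables, a sum of \(n\) independent
copies of \(z\) has \(q\)-th moment at most \(C((n\E z)^q+n\E z^q)\le CB^q/n\). With
probability \(1-o(1)\), all absolute row and column sums of the \(S_\ell\) are thus at
most \(B\log n\). By the Schur test, with probability \(1-o(1)\),
\begin{equation}\label{eq:partial}
  \max_m\Bigl\|\sum_{t\le m}\Delta_t\Bigr\|\le B\log n.
\end{equation}

\emph{Step 2: a stopped process.}
Let \(\cS_t\) be the sum of the steps performed up to time \(t\), according to the
rule given below. Put \(\cK_t=\cS_t(1-\cN'\cS_t)^{-1}\) and
\[
  U_t=\cK_t\cN',\qquad W_t=(\cN'\cK_t)^*,\qquad
  \cG_t=(1-\cY-\cQ-\cS_t)^{-1}=\cN'(1+U_t)=(1+W_t^*)\cN'.
\]
For \(y\in\C^n\), let \([y]\colon\C^{k+1}\to\C^{k+1}\otimes\C^n\) be the map
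\(v\mapsto v\otimes y\). Put \(\nu_t(y)=\|U_t[y]\|_{\HS}+\|W_t[y]\|_{\HS}\), and let
\(y_0=n^{-1/2}(1,\ldots,1)\). Call the state at time \(t\) \emph{good} if
\begin{equation}\label{eq:good}
  \|\cK_t\|\le2B\log n,\qquad
  \frac1n\sum_i\nu_t(e_i)^q\le\rho^q,\qquad \nu_t(y_0)\le\rho.
\end{equation}
When discussing step \(t\), we omit the subscript \(t-1\) from \(U,W,\cG,\nu\). We
write \(\nu_i=\nu(e_i)\) and \(G_{ji}=[e_j]^*\cG[e_i]\). Call the step \emph{regular}
if \(z_t\|G_{ji}\|\le\rho\). Step \(t\) is performed if all earlier steps were
performed, the state at time \(t-1\) is good, and the step is regular.

By the resolvent identity, a performed step changes \(\cK\) by
\begin{equation}\label{eq:increment}
  (1+U)[e_i]\,\Theta\,[e_j]^*(1+W^*),\qquad
  \Theta=x_tA_\ell(1-x_tG_{ji}A_\ell)^{-1}.
\end{equation}
Here \(\|\Theta\|\le2z_t\) and
\(\|\Theta-x_tA_\ell\|\le2z_t^2\|G_{ji}\|\le2\rho z_t\). In a good state, for
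\(r\in\{2,q\}\),
\begin{equation}\label{eq:G-sum}
  \sum_{i,j}\|G_{ji}\|^r\le\sum_i\|\cG[e_i]\|_{\HS}^r\le C\sum_i(1+\nu_i)^r\le Cn.
\end{equation}
By Markov's inequality and \eqref{eq:z-moments}, the process stops at an irregular
step from a good state with probability at most \(C\rho^{-q}n\E z^q\le C\rho^q\).

We also need the conditional mean of \eqref{eq:increment}. On every step from a
good state,
\[
  \|\Theta\one_{\rm regular}-x_tA_\ell\|\le2\rho^{-1}z_t^2\|G_{ji}\|.
\]
Bounding the resulting error in Hilbert--Schmidt norm by \eqref{eq:z-moments} and
\eqref{eq:G-sum}, we obtain
\[
  Nn^2\E_{t-1}\bigl[\Theta\one_{\rm regular}\otimes E_{ij}\bigr]=-\cQ+\cE,\qquad
  \|\cE\|\le Cp+C\rho^{2q-1}n^{-1/2}\le C\rho^3n^{-1/2}.
\]
Now \(\cQ=[y_0]Q_0[y_0]^*\) for a matrix \(Q_0\) of norm at most \(C\rho^{2q}\). In a
good state \(\|U\|+\|W\|\le CB\log n\le\sqrt n\). Therefore
\begin{equation}\label{eq:drift}
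\begin{gathered}
  \|(1+U)(\cE-\cQ)\|+\|(\cE-\cQ)(1+W^*)\|\le C\rho^3,\\
  \|(1+U)(\cE-\cQ)(1+W^*)\|\le C\rho^3B\log n.
\end{gathered}
\end{equation}

\emph{Step 3: fixed vectors.}
Let \(y\) be a deterministic unit vector, and put \(m_y=\max_t\|U_t[y]\|_{\HS}\). This
variable lies in \(L^q\), because each performed increment is bounded by \(z_t\)
times a constant depending on \(n\). By \eqref{eq:increment}, a performed step
changes \(U[y]\) by
\[
  (1+U)[e_i]\,\Theta\,[e_j]^*\cG[y].
\]
We have \(\|\cG[y]\|_{\HS}\le C(1+m_y)\), and \(z_t,i,j\) are independent. For
\(r\in\{2,q\}\), the conditional \(r\)-th moments of these increments therefore sum to
at most
\[
  Cn^2\cdot\E z^r\cdot n^{-1}(1+m_y)^r\le C\rho^{2q}(1+m_y)^r.
\]
By \eqref{eq:drift}, the norms of their conditional means sum to at most
\(C\rho^3(1+m_y)\). Inequality \eqref{eq:rosenthal} gives
\(\|m_y\|_{L^q}\le C\rho^2(1+\|m_y\|_{L^q})\), and so \(\|m_y\|_{L^q}\le C\rho^2\). The
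same argument applies to \([y]^*W_t^*\), whose increments are
\([y]^*\cG[e_i]\Theta[e_j]^*(1+W^*)\). Hence \(\E\max_t\nu_t(y)^q\le C\rho^{2q}\). By
Markov's inequality, the last two conditions in \eqref{eq:good} hold at all times
with probability \(1-O(\rho^q)\).

\emph{Step 4: the operator norm.}
Let \(d_t\) be the increments of \(\cK_t-\cS_t\), and put \(R=\rho B\log n\). From
\eqref{eq:increment},
\[
  \|d_t\|\le2z_t(\rho+\nu_i+\nu_j+\nu_i\nu_j),\qquad\text{so}\qquad
  \sum_t\E_{t-1}\|d_t\|^q\le C(\rho B)^q.
\]
Put \(d_t'=d_t\one_{\{\|d_t\|\le R\}}\). With probability \(1-O(\log^{-q}n)\), we have
\(d_t'=d_t\) for all \(t\). Moreover, \(\sum_t\E_{t-1}\|d_t-d_t'\|\le CR\).

The conditional means of the performed \(\Delta_t\) have norms summing to at most
\(Cn\E z\), by the Schur test. Together with \eqref{eq:drift}, this gives
\(\sum_t\|\E_{t-1}d_t'\|\le CR\). If \(f\) denotes the increment
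\eqref{eq:increment}, then
\[
  ff^*\le4z_t^2(1+\nu_j)^2\,(1+U)[e_i][e_i]^*(1+U)^*,
\]
and \(d_td_t^*\le2ff^*+2z_t^2[e_i][e_i]^*\) on a performed step. Averaging over \(i\)
and \(j\), we get
\[
  \Bigl\|\sum_t\E_{t-1}d_t'd_t'^*\Bigr\|\le Cn\E z^2\,(B\log n)^2\le CR^2.
\]
The bound for \(d_t'^*d_t'\) is symmetric. Apply \eqref{eq:freedman} to
\(d_t'-\E_{t-1}d_t'\). With probability \(1-o(1)\),
\[
  \max_t\|\cK_t-\cS_t\|\le CR\log n=C\rho B\log^2n.
\]
By \eqref{eq:partial}, the first condition in \eqref{eq:good} then also holds at all
times. With probability \(1-o(1)\), every state is thus good and every step is
regular. All steps are then performed, and at the final time \(\cS_t=\cS\) and
\(\cK_t=\cK'\).
\end{proof}

\end{document}
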